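\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{a4}
\usepackage{natbib}

\def\dd{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\def\TT{^\top}
\def\Ab{\mathbf{A}}
\def\Bb{\mathbf{B}}
\def\Gb{\mathbf{G}}
\def\Hb{\mathbf{H}}
\def\Ib{\mathbf{I}}
\def\Mb{\mathbf{M}}
\def\Nb{\mathbf{N}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\xb{\mathbf{x}}
\def\zb{\mathbf{z}}
\def\SX{{\mathscr X}}
\def\SM{{\mathscr M}}
\def\eop{\hfill$\Box$\par\medskip}

\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of Pronzato's bound \\ on the support of $\phi_p$-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pronzato [Stat.\ \& Prob.\ Lett., 83:2721--2728, 2013] associated with each nonsingular design a threshold for discarding points that cannot support a $\phi_p$-optimal design, $-1<p<\infty$. We deduce his theorem by one substitution in a trace inequality, which we prove from Taylor's formula and Jensen's inequality. No auxiliary optimization problem has to be solved. The argument also avoids a step of the original proof that can fail when the information matrices do not commute. When the optimal value of the criterion is unknown, it gives a better threshold at no extra cost.
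\end{abstract}

{\bf keywords} Approximate design; Kiefer's criteria; support points; trace inequality

%______________________________________________________________________
\section{Introduction and motivation}\label{S:intro}

Let $\SX\subset\mathbb{R}^m$ be compact. A design is a probability measure $\xi$ on $\SX$, and its information matrix is
$$
\Mb(\xi)=\int_\SX \xb\xb\TT\,\xi(\dd\xb)\,.
$$
The set $\Xi^+$ of designs with invertible information matrix is assumed to be nonempty. Given $p\in(-1,\infty)$, a design is $\phi_p$-optimal \citep{Kiefer74} if its information matrix maximizes
$$
\Phi_p(\Mb)=\left[\frac1m\,\tr(\Mb^{-p})\right]^{-1/p}.
$$
As usual, $\Phi_0(\Mb)=(\det\Mb)^{1/m}$, and $\Phi_p$ vanishes on singular matrices for $p\geq0$.

Design algorithms run faster when points that cannot support an optimal design are discarded along the way. For $p=0$, tests for such points go back to \citet{Harman2003} and \citet{Pronzato2003}, and \citet{HP2007} found the sharp form. \citet[Th.~2]{Pronzato2013} extended that test to every $p\in(-1,\infty)$; this is the theorem considered here. Different tests were later developed for $E$-optimality \citep{HarmanRosa} and for $c$- and $A$-optimality \citep{PS2021,SP2023}.

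The only proof of the theorem that we know of is the original one. It first reduces the question to a lower bound on the smallest eigenvalue of a matrix, subject to two trace constraints. It then sets up a convex program in all $m$ eigenvalues, with unknown weights, and applies the Kuhn--Tucker conditions. The resulting system is studied as the intersection of two curves, and the implicit function theorem is used to find the least favourable weight. Moreover, one constraint of the program comes from a trace identity that holds for commuting matrices but not in general, and this constraint can be violated (Example~1).

We keep the initial reduction, due to \citet{HP2007} and \citet{Pronzato2013}, and replace the rest by one elementary trace inequality, in which the right weight appears from the start. The equation that defines the threshold follows by substitution, and the cases of known and unknown optimal value are handled together.

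Section~\ref{S:basic} fixes the notation and lists the classical facts that we use. The trace inequality and the theorem are in Sect.~\ref{S:main}, followed by two examples in Sect.~\ref{S:examples} and some comments in Sect.~\ref{S:concl}. The appendix locates the root that defines the threshold and proves the classical facts, so that no result of design theory is taken on trust.

%______________________________________________________________________
\section{Basic facts on $\phi_p$-optimal designs}\label{S:basic}

Throughout, $r=p+1>0$ and $\preceq$ is the L\"owner order. As in \citet{Pronzato2013}, we take $m\geq2$. (For $m=1$ the optimal designs are those concentrated on the maximizers of $|\xb|$.) Fix $\xi\in\Xi^+$ and a $\phi_p$-optimal design $\xi^*$, write $\Mb=\Mb(\xi)$ and $\Mb_*=\Mb(\xi^*)$, and put
\begin{equation}\label{notation}
\begin{gathered}
t=\tr(\Mb^{-p})\,,\qquad t_*=\tr(\Mb_*^{-p})\,,\qquad
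\epsilon=\max_{\xb\in\SX}\xb\TT\Mb^{-r}\xb-t\,,\\
\alpha=\lambda_{\min}(\Mb^{-p})/t\,,\qquad \beta=\epsilon/t\,.
\end{gathered}
\end{equation}
Then $0<\alpha\leq 1/m<1$, and $\beta\geq0$ because $\xb\TT\Mb^{-r}\xb$ has mean $t$ under $\xi$. The number $t_*$ does not depend on the choice of $\xi^*$.

The next lemma consists of the necessity part of the Equivalence Theorem and the usual efficiency bound; see \citet{Kiefer74} and \citet{Pukelsheim93}.

\begin{lemma}\label{L:classical}\mbox{}
\begin{itemize}
\item[(i)] $\Mb_*$ is invertible and $\xb\TT\Mb_*^{-r}\xb\leq t_*$ on $\SX$, with equality on the support of $\xi^*$.
\item[(ii)] $\min\{1,(1+\beta)^{-p}\}\leq t_*/t\leq\max\{1,(1+\beta)^{-p}\}$.
\end{itemize}
\end{lemma}

If two positive definite matrices have spectral decompositions $\Mb=\sum_i a_i\ub_i\ub_i\TT$ and $\Nb=\sum_j n_j\vb_j\vb_j\TT$, with orthonormal bases $(\ub_i)$ and $(\vb_j)$, then
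\begin{equation}\label{double}
\tr(\Mb^{q}\Nb^{q'})=\sum_{i,j}(\ub_i\TT\vb_j)^2\,a_i^{q}\,n_j^{q'}\qquad(q,q'\in\mathbb{R})\,.
\end{equation}
Using this identity to turn scalar inequalities into trace inequalities is a standard device. It underlies Klein's inequality; see also \citet{Petz86} and \citet{NS2009}.

%______________________________________________________________________
\section{The necessary condition for support points}\label{S:main}

\subsection{Reduction to a smallest eigenvalue}

Let $\gamma$ be any number such that $\gamma\geq t_*/t$, and set
$$
\Nb=\left(\frac{t_*}{\gamma t}\right)^{1/r}\Mb_*\preceq\Mb_*\,.
$$
By Lemma~\ref{L:classical}-($i$), $\xb\TT\Nb^{-r}\xb\leq\gamma t$ on $\SX$, with equality on the support of $\xi^*$. Integrating this inequality against $\xi$, and $\xb\TT\Mb^{-r}\xb\leq t+\epsilon$ against $\xi^*$, we get
\begin{equation}\label{traces}
\tr(\Mb\Nb^{-r})\leq\gamma t\,,\qquad
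\tr(\Nb\Mb^{-r})\leq\tr(\Mb_*\Mb^{-r})\leq(1+\beta)\,t\,.
\end{equation}
Define
\begin{equation}\label{G}
\Gb=\Nb^{r/2}\Mb^{-r}\Nb^{r/2}\,,\qquad \lambda=\lambda_{\min}(\Gb)\,,\qquad \omega=\lambda^{1/r}\,.
\end{equation}
Then $\Mb^{-r}\succeq\lambda\Nb^{-r}$, so each support point $\xb_*$ of $\xi^*$ satisfies
\begin{equation}\label{reduction}
\xb_*\TT\Mb^{-r}\xb_*\geq\omega^r\,\gamma t\,.
\end{equation}

\subsection{A lower bound on $\omega$}

For $p=0$ the following lemma is the evident inequality $\tr(\Gb+\Gb^{-1}-2\Ib)\geq\lambda+\lambda^{-1}-2$. Taylor's formula reduces the general case to a weighted version of it.

\begin{lemma}\label{L:trace}
For any positive definite matrices $\Mb$ and $\Nb$, with $\omega$ defined by \eqref{G},
\begin{equation}\label{key}
\tr\left[\Mb\Nb^{-r}+r\,\Nb\Mb^{-r}-(r+1)\Mb^{-p}\right]
\geq\lambda_{\min}(\Mb^{-p})\left[\omega^{-r}+r\omega-(r+1)\right].
\end{equation}
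\end{lemma}

\noindent{\em Proof.}
Both sides are homogeneous of degree $-p$ in $(\Mb,\Nb)$, so we may assume that $\lambda_{\min}(\Mb^{-p})=1$, which is automatic if $p=0$. Thus $\Mb\preceq\Ib$ if $p>0$, and $\Mb\succeq\Ib$ if $p<0$. For $y_0,y>0$, put
$$
g(y)=y+\frac1y-2\geq0\,,\qquad
k(y_0,y)=\frac{r+1}{r}\int_0^1\frac{(1-s)\,\dd s}{[(1-s)y_0+sy]^{p/r}}>0\,.
$$
Expand $y\mapsto r\,y^{1+1/r}$ to first order about $a^r$, with integral remainder, evaluate at $n^r$, and divide by $a^rn^r$. This gives
\begin{equation}\label{taylor}
a\,n^{-r}+r\,n\,a^{-r}-(r+1)\,a^{-p}=g(n^r/a^r)\,k(a^r,n^r)\qquad(a,n>0)\,.
\end{equation}
In particular, the right side of \eqref{key} equals $g(\lambda)\,k(1,\lambda)$.

In each of its arguments, $k$ is decreasing if $p>0$, increasing if $p<0$, and constant if $p=0$. With the notation of \eqref{double}, we therefore always have $k(a_i^r,n_j^r)\geq k(1,n_j^r)$. By \eqref{double} and \eqref{taylor}, the left side of \eqref{key} is at least
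\begin{align*}
\sum_j k(1,n_j^r)\sum_i(\ub_i\TT\vb_j)^2\,g(n_j^r/a_i^r)
&=\sum_j k(1,n_j^r)\;\vb_j\TT(\Gb+\Gb^{-1}-2\Ib)\vb_j\\
&\geq g(\lambda)\sum_j(\zb\TT\vb_j)^2\,k(1,n_j^r)\,.
\end{align*}
Here $\zb$ is a unit eigenvector of $\Gb$ for $\lambda$. The equality uses $\Nb\vb_j=n_j\vb_j$, and the inequality uses $g(\Gb)\succeq g(\lambda)\zb\zb\TT$.

The weights $(\zb\TT\vb_j)^2$ add up to one, and it remains to see that the last sum is at least $k(1,\lambda)$. This is clear if $p=0$. If $p<0$, then $\Nb^r\succeq\Gb\succeq\lambda\Ib$, so $n_j^r\geq\lambda$ for all $j$, and $k(1,\cdot)$ is increasing. If $p>0$, then $\Nb^r\preceq\Gb$, so $\zb\TT\Nb^r\zb\leq\lambda$. In this case $k(1,\cdot)$ is convex and decreasing, and by Jensen's inequality the sum is at least $k(1,\zb\TT\Nb^r\zb)\geq k(1,\lambda)$.
\eop

Apply the lemma to $\Mb$ and $\Nb/c$ with $c>0$, which replaces $\omega$ by $\omega/c$. After division by $t$, the bounds \eqref{traces} give
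\begin{equation}\label{withc}
\gamma c^r+r\,\frac{1+\beta}{c}-(r+1)\geq\alpha\left[\frac{c^r}{\omega^r}+r\,\frac{\omega}{c}-(r+1)\right].
\end{equation}
If $\omega<1+\beta$, we may choose $c=(1+\beta-\alpha\omega)/(1-\alpha)$. Then \eqref{withc} reads $\gamma c^r\geq\alpha c^r/\omega^r+1-\alpha$, that is,
\begin{equation}\label{Fomega}
\frac{\alpha}{\omega^r}+\frac{(1-\alpha)^{r+1}}{(1+\beta-\alpha\omega)^r}\leq\gamma\,.
\end{equation}
The left side decreases with $\omega$, as one differentiation shows (see the appendix). Hence \eqref{Fomega} bounds $\omega$ from below, and \eqref{reduction} gives the theorem.

\begin{thm}\label{Th:main}
Let $p\in(-1,\infty)$ and $\xi\in\Xi^+$, let $t,t_*,\epsilon,\alpha$ be as in \eqref{notation}, and let $\gamma\geq t_*/t$. The equation
\begin{equation}\label{F}
F(\theta)=\frac{\alpha}{\theta^{p+1}}+\frac{(1-\alpha)^{p+2}}{(1+\epsilon/t-\alpha\theta)^{p+1}}-\gamma=0
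\end{equation}
has exactly one root $\omega_1$ in $\big((\alpha/\gamma)^{1/(p+1)},(1/\gamma)^{1/(p+1)}\big]$, and every support point $\xb_*$ of every $\phi_p$-optimal design satisfies
\begin{equation}\label{bound}
\xb_*\TT\Mb^{-(p+1)}(\xi)\,\xb_*\geq\omega_1^{p+1}\,\gamma t\,.
\end{equation}
In particular, no point $\xb$ with $\xb\TT\Mb^{-(p+1)}(\xi)\,\xb<\omega_1^{p+1}B$ supports a $\phi_p$-optimal design, for either of the following choices:
\begin{itemize}
\item[(a)] $\gamma=\max\{1,(1+\epsilon/t)^{-p}\}$ and $B=t\,\min\{1,(1+\epsilon/t)^{-p}\}$;
\item[(b)] $\gamma=t_*/t$ and $B=t_*$.
\end{itemize}
\end{thm}

Cases ($a$) and ($b$) are the two assertions of \citet[Th.~2]{Pronzato2013}, for $t_*$ unknown and $t_*$ known.

\begin{rmk}\mbox{}
\begin{enumerate}
\item In case (a), the threshold in \eqref{bound} is $(1+\epsilon/t)^{|p|}$ times the original threshold $\omega_1^{p+1}B$, and it uses the same root. It always exceeds $\alpha t=\lambda_{\min}(\Mb^{-p})$.
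\item The combination of traces in \eqref{key} is modelled on the Lagrangian of \citet{Pronzato2013}, and $c$ plays the part of the variable $\omega_2$ there. Since \eqref{withc} holds for every $c>0$, our choice of $c$ needs no optimality argument.
\end{enumerate}
\end{rmk}

%______________________________________________________________________
\section{Examples}\label{S:examples}

The examples compare the above with the original argument and are not used in the proof.

\paragraph{Example 1.}
\citet[Sect.~3.2]{Pronzato2013} works with $\Hb=\Mb^{-r/2}\Mb_*^r\Mb^{-r/2}$ and restates the inequality $\tr(\Mb_*\Mb^{-r})\leq t+\epsilon$ as
\begin{equation}\label{step}
\tr(\Hb^{1/r}\Mb^{-p})\leq t+\epsilon\,.
\end{equation}
The two traces agree if $p=0$ or if $\Mb$ and $\Mb_*$ commute. In general, however, \eqref{step} is false.

Take $p=1$ and $\SX=\{(8,0)\TT,(0,5)\TT,(2,1)\TT,(0,1)\TT\}$. The design with weights $5/13$ and $8/13$ on the first two points has matrix $\Mb_*=(40/13)\,{\rm diag}(8,5)$. On $\SX$,
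$$
\xb\TT\Mb_*^{-2}\xb=\tr(\Mb_*^{-1})\left(x_1^2/64+x_2^2/25\right)\leq\tr(\Mb_*^{-1})\,,
$$
so this design is $\phi_1$-optimal, by Lemma~\ref{L:classical}-($ii$) with $\beta=0$. Let $\xi$ be uniform on the last two points. Then
$$
\Mb=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\Mb^{-1}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad
\Hb^{1/2}=\frac{40}{13\sqrt{37}}\begin{pmatrix}43&-38\\-38&68\end{pmatrix},
$$
as one checks by squaring the last matrix. The values of $\xb\TT\Mb^{-2}\xb$ on $\SX$ are $128$, $125$, $1$ and $5$. Hence $t+\epsilon=128$, whereas
$$
\tr(\Hb^{1/2}\Mb^{-1})=\frac{10200}{13\sqrt{37}}>128.9\,.
$$

For $p>0$ the comparison between the two traces always goes in this unfavourable direction. Indeed, $\tr(\Ab^{q+s}\Bb^s)\leq\tr[\Ab^q(\Ab^{1/2}\Bb\Ab^{1/2})^s]$ for positive definite $\Ab,\Bb$, $q\geq0$ and $s\in[0,1]$; see \citet{BLP2005} and \citet[Th.~4]{LiuCheng}. Taking $\Ab=\Mb^{-r}$, $\Bb=\Mb_*^r$, $s=1/r$ and $q=p/r$ gives $\tr(\Mb_*\Mb^{-r})\leq\tr(\Hb^{1/r}\Mb^{-p})$. Theorem~\ref{Th:main} shows that the published test is valid nonetheless.

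\paragraph{Example 2.}
Add the point $\xb=(1/2,1/2)\TT$ to the design space of Example~1. The same design remains optimal, we still have $t=3$ and $t+\epsilon=128$, and $\xb\TT\Mb^{-2}\xb=1/4$. With $t_*$ unknown, $\gamma=1$ and the original threshold is at most $B=9/128$, so it does not remove $\xb$. The threshold in \eqref{bound} exceeds $\lambda_{\min}(\Mb^{-1})=(3-\sqrt5)/2>1/4$ and removes it.

%______________________________________________________________________
\section{Extensions and conclusions}\label{S:concl}

What the argument establishes is the matrix inequality
$$
\Mb^{-r}\succeq\omega_1^r\,(\gamma t/t_*)\,\Mb_*^{-r}\,,
$$
and the rank of $\xb\xb\TT$ plays no role in it. One may replace $\xb\xb\TT$ by any continuous, nonnegative definite matrix function $\SM(\xb)$, and each form $\xb\TT\Ab\xb$ by $\tr[\Ab\SM(\xb)]$. This covers the extension to multivariate and Bayesian design indicated by \citet[Sect.~5]{Pronzato2013} and treated for $p=0$ by \citet{HT2009}.

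Theorem~\ref{Th:main} also accepts any upper bound $\gamma t$ on $t_*$. For $p>0$, an algorithm may thus use the smallest value of $\tr[\Mb^{-p}(\nu)]$ among all the designs $\nu\in\Xi^+$ that it has visited.

%______________________________________________________________________
\section*{Appendix}

\noindent{\em Proof of Th.~\ref{Th:main}.}
For $0<\theta\leq1+\beta$, put $c(\theta)=(1+\beta-\alpha\theta)/(1-\alpha)$. Then $c(\theta)\geq\theta$, with equality only at $1+\beta$, and
$$
F(\theta)=\alpha\,\theta^{-r}+(1-\alpha)\,c(\theta)^{-r}-\gamma\,,\qquad
F'(\theta)=r\alpha\left[c(\theta)^{-r-1}-\theta^{-r-1}\right].
$$
So $F$ is strictly decreasing on $(0,1+\beta]$. By Lemma~\ref{L:classical}-($ii$), $\gamma\geq t_*/t\geq(1+\beta)^{-r}$, that is, $\gamma^{-1/r}\leq1+\beta$. Clearly $F((\alpha/\gamma)^{1/r})>0$, while $c(\theta)\geq\theta$ gives $F(\gamma^{-1/r})\leq0$. Hence $\omega_1$ exists and is unique.

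If $\omega<\omega_1$, then $\omega<1+\beta$ and $F(\omega)>0$, contrary to \eqref{Fomega}. Thus $\omega\geq\omega_1$, and \eqref{reduction} yields \eqref{bound}. Finally, both choices ($a$) and ($b$) satisfy $B\leq\gamma t$ and $\gamma\geq t_*/t$, the latter by Lemma~\ref{L:classical}-($ii$) in case ($a$).
\eop

\noindent{\em Proof of Lemma~\ref{L:classical}.}
($i$) For $p\geq0$, $\Mb_*$ is invertible because $\Phi_p(\Mb_*)\geq\Phi_p(\Mb)>0$. For $p<0$, put $q=-p\in(0,1)$ and $\mu=\lambda_{\min}(\Mb)$. If $\Mb_*$ were singular, comparing eigenvalues with those of $(1-s)\Mb_*+s\mu\Ib$ would give
$$
\tr\{[(1-s)\Mb_*+s\Mb]^q\}\geq(1-s)^q\,t_*+(s\mu)^q>t_*
$$
for small $s>0$, contradicting optimality.

For $\xb\in\SX$, the derivative of $\log\Phi_p[(1-s)\Mb_*+s\,\xb\xb\TT]$ at $s=0$ is $\xb\TT\Mb_*^{-r}\xb/t_*-1$, and it is nonpositive by optimality. This continuous function of $\xb$ has mean zero under $\xi^*$, so it vanishes on the support of $\xi^*$.

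($ii$) Use \eqref{double} with $\Nb=\Mb_*$, and let $Z$ take the value $n_j/a_i$ with probability $(\ub_i\TT\vb_j)^2a_i^{-p}/t$. Then
$$
\mathbb{E}(Z)=\tr(\Mb_*\Mb^{-r})/t\leq1+\beta\,,\qquad \mathbb{E}(Z^{-p})=t_*/t\,.
$$
For $p\geq0$, Jensen's inequality gives $t_*/t\geq(1+\beta)^{-p}$, and optimality gives $t_*/t\leq1$. For $-1<p<0$, both inequalities are reversed.
\eop

%______________________________________________________________________
\end{document}
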